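\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The complex structured distance to singularity of a Gaussian matrix\\ can be computed at polynomial cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

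\begin{abstract}
The structured distance to singularity is the norm of the smallest perturbation that makes a square matrix singular while keeping it in a given linear space. Computing it is NP-hard, and the methods in common use are local. We prove that, over the complex numbers, the problem can be solved globally for most inputs, whatever the structure. We give a randomized algorithm that uses a number of exact arithmetic operations and eigenvalue computations polynomial in the order $n$, in $\log(1/\varepsilon)$ and in $1/\delta$. For a standard Gaussian element of any complex linear structure, it finds a perturbation within a factor $1+\varepsilon$ of the global minimum, and certifies it, with probability at least $1-\delta$. For every input, a false certificate has probability at most $\delta$. We also show that the complex Gaussian problem has at most $n$ local minimizers on average, which is sharp. For general real structures, approximating the distance remains NP-hard on Gaussian inputs. The exponent in the cost bound is very large, and the algorithm is not meant for practical use.
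\end{abstract}

\section{Introduction}

Let $\T\subset\C^{n\times n}$ be a complex linear subspace, such as the Toeplitz matrices or the matrices with a prescribed sparsity pattern. This paper concerns the computation, for $A\in\T$, of
\begin{equation}\label{eq:problem}
 d(A)=\min\{\|\Delta\| : \Delta\in\T,\ A+\Delta \text{ is singular}\}
\end{equation}
and of a perturbation that nearly attains the minimum. The norm is the Frobenius norm or, more generally, the norm of any Hermitian inner product on $\T$.

Problem \eqref{eq:problem} is the basic case of structured low-rank approximation, which is used in system identification, signal processing and computer algebra \cite{Markovsky}. Several other matrix nearness problems reduce to it; see the survey \cite{NP}.

Numerical methods for \eqref{eq:problem} include variable projection \cite{oracle,UM}, matrix differential equations \cite{GLS}, and a Newton iteration for the stationarity conditions \cite{GGPS}. Our starting point is the work of Nyman \cite{Nyman}, who minimizes alternately over a perturbation and over a linear space of singular matrices. The guarantees for these methods concern stationary points. Global optimality is available from the semidefinite relaxation of Cifuentes \cite{Cifuentes}, which is proved to be exact in a low-noise regime. It is also available by computing all critical points \cite{OSS}, but their number can be exponential in $n$.

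The experiments in \cite{Nyman} suggest that typical instances are much easier than this theory indicates. On real random Toeplitz and sparse matrices, methods of quite different design return nearly the same distances. Moreover, twenty random starts on each of ten Toeplitz matrices of order $100$ gave at most two distinct values per matrix. This leads us to ask whether the global minimum can be found at polynomial cost for a random structured matrix, and how the answer depends on the structure.

We show that over $\C$ the answer is positive for every structure. Call $A\in\T$ \emph{Gaussian} if its coordinates in an orthonormal basis of $\T$ are independent standard complex normal variables. Our main result (Theorem~\ref{thm:main}) is a randomized algorithm that performs $(n\delta^{-1}\log(2/\varepsilon))^{C}$ exact operations, eigenvalue computations included, where $C$ is an absolute constant. For Gaussian $A$, with probability at least $1-\delta$, it returns a feasible perturbation of norm at most $(1+\varepsilon)d(A)$ and declares it certified. For an arbitrary $A$ it may decline to certify, but it certifies a wrong answer with probability at most $\delta$. Only $A$ is random here: the structure may be chosen by an adversary. We know of no earlier guarantee of this kind for general structures.

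Our approach is based on random lines. Each nonzero eigenvalue of $A^{-1}B$, with $B\in\T$, locates a singular matrix on the complex line through $A$ in the direction $B$. We prove that the joint behaviour of $d(A)$ and these eigenvalues is dominated by $n$ copies of the $1\times1$ problem (Theorem~\ref{thm:comparison}). It follows that, at each resolution, polynomially many candidates for the optimal direction suffice. The algorithm keeps a list of candidates and doubles the resolution in each round.

We prove three further results. For Gaussian $A$, the expected number of local minimizers of \eqref{eq:problem} is at most $n$ (Theorem~\ref{thm:local}). For Toeplitz and Hankel matrices, normed by their $2n-1$ parameters, and for sparsity patterns with $O(n)$ entries, the algorithm needs only $n(\delta^{-1}\log(n/\varepsilon))^{O(1)}$ eigenvalue computations (Corollary~\ref{cor:toeplitz}). Finally, for general real structures the problem is NP-hard even on Gaussian inputs (Proposition~\ref{prop:real}). Our positive results therefore concern complex analogues of the experiments in \cite{Nyman}.

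Several ingredients come from elsewhere. The probabilistic study of distances to ill-posed problems was developed by Demmel \cite{Demmel}; see also \cite{BC}. Integration over an incidence variety is standard in the average-case analysis of polynomial systems \cite{BP,BC}, and we combine it with an inequality of Klartag \cite{Klartag}. The count of local minimizers adapts the Jacobian estimate of Heintze and Karcher \cite{HK}. Bounding a list of candidates by near orthogonality follows Goldreich and Levin \cite{GL}, and new candidates are generated by a randomized mean shift step \cite{FH}.

\subsection*{Notation}
Throughout, $n\geq2$, and $\T$ has dimension $p\leq n^2$ and contains a nonsingular matrix (otherwise $d\equiv0$). An orthonormal basis $B^{(1)},\dots,B^{(p)}$ identifies $\T$ with $\C^p$. A Gaussian element of variance $\sigma^2$ has density $(\pi\sigma^2)^{-p}e^{-\|z\|^2/\sigma^2}$; the variance is $1$ unless stated otherwise. Table~\ref{tab} lists the remaining notation.

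\begin{table}[ht]
\caption{Notation.}\label{tab}
\centering
\begin{tabular}{ll}
\toprule
$\Z$ & The set of singular matrices in $\T$.\\
$\kappa$ & The reciprocal distance $1/d(A)$.\\
$\rho(B)$ & The spectral radius of $A^{-1}B$.\\
$\alpha(B)$ & The largest real part of an eigenvalue of $A^{-1}B$.\\
$u^+,\ u^-$ & The positive and negative parts of $u:\T\to\R$.\\
$\E u,\ \|u\|_q$ & The mean and the $L^q$ norm of $u(\zeta)$ for Gaussian $\zeta$.\\
\bottomrule
\end{tabular}
\end{table}

\section{Random lines and the set of singular matrices}\label{sec:theory}

In this section, we express $d(A)$ through eigenvalues, compare the Gaussian problem with the scalar one, and count local minimizers.

\subsection{A spectral formulation}

A continuous function $\psi$ is plurisubharmonic if it is subharmonic on every complex line. If such a function has polynomial growth and $\zeta$ is Gaussian of any variance in a complex subspace, then averaging over the phase of $\zeta$ gives
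\begin{equation}\label{eq:submean}
 \psi(z)\leq\E\,\psi(z+\zeta).
\end{equation}

\begin{lemma}\label{lem:spectral}
Let $A\in\T$ be nonsingular.
\begin{enumerate}
\item[(a)] If $B\in\T$ and $\lambda\neq0$ is an eigenvalue of $A^{-1}B$, then $A-B/\lambda\in\Z$. Hence $|\alpha(B)|\leq\rho(B)\leq\kappa\|B\|$. There is $X\in\T$ with $\|X\|=1$ and $\alpha(X)=\rho(X)=\kappa$.
\item[(b)] The functions $\alpha$ and $\rho^2$ are continuous and plurisubharmonic.
\item[(c)] For Gaussian $B$, we have $\E\rho(B)^2\geq\kappa^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two claims of (a) follow from $\det(\lambda A-B)=0$. For the third, take $X=-\kappa\Delta$ with $\Delta$ optimal in \eqref{eq:problem}. By Vesentini's theorem \cite{Vesentini}, the logarithm of the spectral radius of a holomorphic matrix function is plurisubharmonic. Applying this to $\exp(A^{-1}B)$ and to $A^{-1}B$ gives (b). For (c), write $B=gX+B'$ with $B'\perp X$ and apply \eqref{eq:submean} to $B'$. This gives $\E\rho(B)^2\geq\E\rho(gX)^2=\kappa^2$.
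\end{proof}

\subsection{Comparison with the scalar problem}

We use the following case of a theorem of Klartag, translated and rescaled to our normalization.

\begin{theorem}[{\cite[Corollary 1.2]{Klartag}}]\label{thm:klartag}
Let $V$ be the zero set of a holomorphic function on $\C^p$, let $Y\in V$, and let $W$ be Gaussian. Then $\Prob(\operatorname{dist}(Y+W,V)>r)\leq e^{-r^2}$ for all $r>0$.
\end{theorem}

\begin{theorem}\label{thm:comparison}
Let $A,B\in\T$ be independent and Gaussian, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A^{-1}B$. Let $\Phi:[0,\infty)\times\C\to[0,\infty)$ be a Borel function that is nondecreasing in its first argument. Then
\[
 \E\sum_{j=1}^n\Phi(d(A),\lambda_j)\leq n\,\E\,\Phi(|a|,b/a),
\]
where $a,b$ are independent standard complex normal variables.
\end{theorem}
\begin{proof}
Factor $\det|_\T$ into irreducible homogeneous polynomials, with repetitions. Their degrees sum to $n$. Let $f$ be one factor, with degree $m$ and zero set $V$, and let $d_V$ be the distance to $V$. Since $d\leq d_V$, it suffices to bound
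\[
 I=\E\sum_{\lambda:\,f(\lambda A-B)=0}\Phi(d_V(A),\lambda)
\]
by $m\,\E\Phi(|a|,b/a)$, where roots are counted with multiplicity.

Let $V^\circ=\{Y\in V:\nabla f(Y)\neq0\}$. Then $V\setminus V^\circ$ has complex dimension at most $p-2$. Let $\nu(Y)$ be a unit normal at $Y\in V^\circ$. As $V$ is a cone, $\ip{\nu(Y)}{Y}=0$. For fixed $A\notin V$, the holomorphic map $(Y,\lambda)\mapsto\lambda A-Y$ from $V^\circ\times\C$ to $\T$ has real Jacobian $|\ip{\nu(Y)}{A}|^2$. Almost every $B$ is a regular value of this map and lies outside $\C A-(V\setminus V^\circ)$. For such $B$, the roots are simple and correspond to the preimages of $B$. The area formula gives
\[
 I=\pi^{-2p}\int_\C\int_{V^\circ}\int_\T
 \Phi(d_V(A),\lambda)\,|\ip{\nu(Y)}{A}|^2e^{-\|A\|^2-\|\lambda A-Y\|^2}\,dA\,dY\,d\lambda .
\]
Put $w=(1+|\lambda|^2)^{1/2}$, replace $Y$ by $wY$, and substitute $A=(\bar\lambda Y+W)/w$. The exponent becomes $-\|Y\|^2-\|W\|^2$. Using $\ip{\nu(Y)}{Y}=0$ and the homogeneity of $d_V$, we obtain
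\begin{equation}\label{eq:incidence}
 I=\int_\C\frac{d\lambda}{\pi w^4}\int_{V^\circ}\frac{e^{-\|Y\|^2}}{\pi^{p-1}}\,
 \E_W\Big[|\ip{\nu(Y)}{W}|^2\,\Phi\Big(\frac{d_V(\bar\lambda Y+W)}{w},\lambda\Big)\Big]\,dY ,
\end{equation}
with $W$ Gaussian. Since $\int_\C(\pi w^4)^{-1}d\lambda=1$, the choice $\Phi=1$ shows that
\begin{equation}\label{eq:area}
 \pi^{1-p}\int_{V^\circ}e^{-\|Y\|^2}\,dY=m .
\end{equation}

Denote the two factors inside $\E_W$ by $U_1$ and $U_2$. Then $U_1$ has the law of $|a|^2$. Since $\bar\lambda Y\in V$, Theorem~\ref{thm:klartag} shows that $U_2$ is stochastically dominated by $\Phi(|a|/w,\lambda)$. Both $|a|^2$ and $\Phi(|a|/w,\lambda)$ are nondecreasing in $|a|$, so
\[
 \E\, U_1U_2\leq\int_0^\infty\!\!\int_0^\infty\min\{\Prob(U_1>x),\Prob(U_2>y)\}\,dx\,dy
 \leq\E\big[|a|^2\Phi(|a|/w,\lambda)\big]=:\Gamma(\lambda).
\]
Hence $I\leq m\int_\C\Gamma(\lambda)(\pi w^4)^{-1}d\lambda$. Finally, \eqref{eq:incidence} for $p=1$ and $f(z)=z$ says that the last integral equals $\E\Phi(|a|,b/a)$.
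\end{proof}

The cost of our algorithm will be governed by the quantities
\[
 M_s(A)=e^{-s^2\kappa^2}\,\E_B\,e^{2s\alpha(B)},\qquad s>0,
\]
where $B$ is Gaussian. The next bounds are uniform in $s$, and this is what makes high accuracy affordable.

\begin{corollary}\label{cor:mass}
For Gaussian $A$ and all $s,r>0$,
\[
 \E M_s(A)\leq n,\qquad \E\big[M_s(A)\mathbf 1_{d(A)\leq r}\big]\leq16(1+nr^2).
\]
\end{corollary}
\begin{proof}
We have $e^{2s\alpha(B)}\leq\sum_je^{2s\re\lambda_j}$ and $\E_b\,e^{2s\re(b/a)}=e^{s^2/|a|^2}$. The first bound follows from Theorem~\ref{thm:comparison} with $\Phi(x,\lambda)=\exp(2s\re\lambda-s^2/x^2)$.

For the second, take $\Phi(x,\lambda)=\exp(2s\re\lambda-s^2/\min(x,r)^2)\mathbf 1_{|\lambda|>1/s}$. If $d(A)\leq r$, then $M_s(A)\leq e^2+\E_B\sum_j\Phi(d(A),\lambda_j)$. The event $|a|^2\leq2r^2$ contributes at most its probability, and hence at most $2r^2$, to $\E\Phi(|a|,b/a)$. On its complement,
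\[
 2s\re(b/a)\leq\sqrt2\,s|b|/r\leq\tfrac34s^2/r^2+\tfrac23|b|^2 .
\]
Given $b$, the event $|a|<s|b|$ has probability at most $s^2|b|^2$. So the complement contributes at most
\[
 s^2e^{-s^2/(4r^2)}\,\E\big[|b|^2e^{2|b|^2/3}\big]=9s^2e^{-s^2/(4r^2)}\leq14r^2 . \qedhere
\]
\end{proof}

\subsection{Local minimizers}

\begin{theorem}\label{thm:local}
Let $A\in\T$ be Gaussian and $0<r\leq\infty$. The expected number of local minimizers $Y$ of $\|A-Y\|$ on $\Z$ with $\|A-Y\|\leq r$ is at most $n(1-e^{-r^2})$. Equality holds for diagonal matrices with the Frobenius norm. In particular, $\Prob(d(A)\leq r)\leq nr^2$.
\end{theorem}
\begin{proof}
A local minimizer on $\Z$ is also one on any irreducible component containing it. It therefore suffices to prove the bound $m(1-e^{-r^2})$ for a component $V$ of degree $m$.

If $Y\neq A$ is a local minimizer on $V$, then $\re\ip{A-Y}{v}\leq0$ for all $v$ in the tangent cone of $V$ at $Y$. This cone is a complex algebraic cone of dimension $p-1$ \cite[Section 8]{Chirka}, so it equals the hyperplane $(A-Y)^\perp$. Thus $A$ lies on a complex line determined by $Y$. The matrices $A\notin V$ that have a local minimizer in $V\setminus V^\circ$ therefore form a semialgebraic set of real dimension at most $2(p-2)+2$, which has probability zero.

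Local minimizers in $V^\circ$ are preimages of $A$ under the map $(Y,v)\mapsto Y+v$ on the normal bundle of $V^\circ$. Its Jacobian is $|\det(I-S_v)|$, where $S_v$ is the shape operator in the direction $v$. At a local minimizer, $I-S_v$ is positive semidefinite. Complex submanifolds are minimal, so $S_v$ has trace zero, and the arithmetic--geometric mean inequality gives $\det(I-S_v)\leq1$. Moreover, $v\perp Y$. By the area formula and \eqref{eq:area}, the expected number is at most
\[
 \pi^{-p}\int_{V^\circ}e^{-\|Y\|^2}dY\int_{z\in\C,\,|z|\leq r}e^{-|z|^2}dz=m(1-e^{-r^2}).
\]
For diagonal matrices, the local minimizers are almost surely the $n$ matrices obtained by setting one diagonal entry of $A$ to zero, which gives equality.
\end{proof}

\section{A global method for the structured distance to singularity}\label{sec:method}

In this section, we construct a test for the inequality $d(A)>1/k$ and then apply it in a bisection. We work in exact real arithmetic. Arithmetic operations, comparisons, square roots, exponentials, logarithms and normal samples each count as one operation. So does computing the eigenvalues of an $n\times n$ matrix.

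\subsection{Formulation using Gaussian windows}

Fix a nonsingular $A\in\T$, an accuracy $\varepsilon\in(0,1/2]$, and a parameter $L\geq4$ to be chosen later. Set
\[
 R=56\sqrt L,\qquad \Lambda=e^{R^2},\qquad \theta=e^{-42L},\qquad
 N=\lceil p\Lambda^{13}\rceil,\qquad \tau=\frac{\varepsilon^2}{10^5(p+L)} .
\]
For a threshold $k>0$, a scale $s>0$ and a centre $c\in\T$, define
\[
 \varphi(z)=e^{s\alpha(z)-\|z\|^2/2-s^2k^2/2},\qquad g_c(z)=e^{-\|z-c\|^2/2},\qquad
 \varphi_c=\min(\varphi,\Lambda g_c).
\]
The function $\varphi$ attains its maximum at $s\kappa X$, with $X$ as in Lemma~\ref{lem:spectral}. Doubling $s$ doubles this point, while the windows $g_c$ keep their width. A window that follows the maximum thus gains one binary digit of $X$ each time $s$ is doubled.

From here on, integrals over $\T$ are taken with respect to $\pi^{-p}$ times Lebesgue measure. Then
\begin{equation}\label{eq:gram}
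 \int\varphi^2=M_s(A)\,e^{s^2(\kappa^2-k^2)},\qquad \int g_cg_{c'}=e^{-\|c-c'\|^2/4}.
\end{equation}
The ratio $F_c(\zeta)=\varphi_c(c+\zeta)/g_c(c+\zeta)$ lies in $(0,\Lambda]$ and is computed from the eigenvalues of $A^{-1}(c+\zeta)$. It satisfies
\begin{equation}\label{eq:means}
 \E F_c^2=\int\varphi_c^2,\qquad \E F_c=\int\varphi_cg_c .
\end{equation}
In the following procedure, $\widehat\E$ denotes a mean over $N$ fresh independent samples. The variable $\zeta$ is Gaussian, while $\xi$ and $\eta$ are Gaussian of variance $1/2$. To \emph{accept} is to assert that $d(A)>1/k$.

\begin{procedure}[Testing a threshold $k$]\label{proc}\leavevmode
\begin{description}
\item[Step 1.] Draw $N$ Gaussian matrices $B\in\T$. If $\rho(B)\geq k\|B\|$ for one of them, stop undecided. Otherwise let $\mathcal C=\{0\}$, and let $s$ be the integer power of $2$ with $1/(2p)<sk\leq1/p$.
\item[Step 2.] Compute $\widehat\E F_c(\zeta)^2$ for every $c\in\mathcal C$. If one of these means exceeds $2e^L$, stop undecided.
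\item[Step 3.] For every $c\in\mathcal C$, draw $\lceil\Lambda^3\rceil$ independent copies of $\xi$. For each copy, form the candidate
\[
 c'=c+4\,\frac{\widehat\E_\eta[\eta\, F_c(\xi+\eta)]}{\widehat\E_\eta[F_c(\xi+\eta)]}.
\]
\item[Step 4.] Among the candidates with $\widehat\E F_{c'}(\zeta)\geq2\theta$, choose greedily a maximal subset $\mathcal C'$ whose elements are at least $19\sqrt L$ apart. If $\mathcal C'$ is empty, accept and stop. If $|\mathcal C'|>\Lambda$, stop undecided.
\item[Step 5.] If $sk>10\sqrt{L/\tau}$, stop undecided. Otherwise set $s:=2s$ and $\mathcal C:=\{2c':c'\in\mathcal C'\}$, and return to Step~2.
\end{description}
\end{procedure}

We call one pass through Steps 2--5 a \emph{round}. The \emph{scales for $k$} are the powers $s$ of $2$ with $1/(2p)<sk\leq20\sqrt{L/\tau}$; no other scale can occur.

\subsection{Following the optimal direction}

Assume in this subsection that $k\leq\kappa$, so that accepting would be an error. Put $z_s=skX$ and
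\[
 u_s(v)=\log\frac{\varphi(z_s+v)}{g_{z_s}(z_s+v)}=s\alpha(z_s+v)-\re\ip{z_s}{v}-s^2k^2 .
\]
This function is plurisubharmonic and $u_s(0)=s^2k(\kappa-k)\geq0$. By \eqref{eq:submean} and the positive homogeneity of $\alpha$,
\begin{equation}\label{eq:u}
 \E u_s\geq0,\qquad u_{2s}(v)=4u_s(v/2).
\end{equation}
The next three lemmas concern a scale $s$ and a centre $c$ such that
\begin{equation}\label{eq:hyp}
 \|u_s^+\|_4\leq8L,\qquad \|c-z_s\|\leq R,\qquad \int\varphi_c^2\leq3e^L .
\end{equation}
We write $h=z_s-c$ and $\bar u(v)=\log\big(\varphi_c(z_s+v)/g_{z_s}(z_s+v)\big)$. Thus $\E e^{2\bar u}=\int\varphi_c^2\leq3e^L$.

Sampling cannot detect very rare large values of $\varphi$. The first lemma shows that such values are harmless at the present scale, and that they remain under control at the next one.

\begin{lemma}\label{lem:truncation}
If \eqref{eq:hyp} holds, then $\E\bar u\geq-1$ and $\|u_{2s}^+\|_4\leq8L$.
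\end{lemma}
\begin{proof}
We have $\bar u=\min(u_s,\ell)$, where
\[
 \ell(v)=R^2-\|h\|^2/2-\re\ip hv\geq R^2/2-\re\ip hv .
\]
If $u_s(v)\neq\bar u(v)$, then either $\re\ip hv>R^2/4$ or $\bar u(v)\geq R^2/4$. The Gaussian tail bound and Markov's inequality give
\[
 \Prob(u_s\neq\bar u)\leq e^{-R^2/16}+3e^{L-R^2/2}\leq2e^{-196L}.
\]
Since $0\leq u_s-\bar u\leq u_s^++|\re\ip hv|$, H\"older's inequality yields
\[
 \|u_s-\bar u\|_2\leq(8L+R)(2e^{-196L})^{1/4}\leq1 .
\]
Together with \eqref{eq:u}, this proves that $\E\bar u\geq-1$. Next, $\bar u^+\leq L+e^{\bar u-L}$ and $\|e^{\bar u-L}\|_2\leq1$. Hence $\|u_s^+\|_2\leq L+2\leq2L$.

The function $u_s^+$ is plurisubharmonic, so \eqref{eq:submean} and \eqref{eq:u} give $u_{2s}^+\leq4Pu_s^+$, where
\[
 (P\psi)(v)=\E_\zeta\,\psi\big(\tfrac12v+\tfrac{\sqrt3}2\zeta\big).
\]
Nelson's theorem \cite{Nelson} states that Gaussian averaging with correlation at most $1/\sqrt3$ is a contraction from $L^2$ to $L^4$. The operator $P$ has correlation $1/2$. Therefore $\|u_{2s}^+\|_4\leq4\|u_s^+\|_2\leq8L$.
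\end{proof}

If $\zeta$ is Gaussian of variance $\sigma^2$, then the Cauchy--Schwarz inequality gives, for every Borel set $E$ and every $y\in\T$,
\begin{equation}\label{eq:shift}
 \Prob(\zeta+y\in E)\geq\Prob(\zeta\in E)^2\,e^{-2\|y\|^2/\sigma^2}.
\end{equation}
This bound does not involve $p$. We use it to show that Step~3 reduces the error of the centre with a probability that is independent of the dimension.

\begin{lemma}\label{lem:candidate}
Assume \eqref{eq:hyp}. Let $a(\xi)=\E_\eta F_c(\xi+\eta)$ and $\mu(\xi)=\E_\eta[\eta F_c(\xi+\eta)]/a(\xi)$. With probability at least $\Lambda^{-9/4}/4$ over $\xi$,
\begin{equation}\label{eq:goodxi}
 a(\xi)\geq1/\Lambda\qquad\text{and}\qquad\|c+4\mu(\xi)-z_s\|\leq8\sqrt L .
\end{equation}
\end{lemma}
\begin{proof}
Define $a_j(w)=\E_\eta e^{j\bar u(w+\eta)}$ for $j=1,2$, and $\beta(w)=\E_\eta[\eta e^{\bar u(w+\eta)}]/a_1(w)$. We have
\[
 F_c(\zeta)=\exp\big(\bar u(\zeta-h)+\re\ip h\zeta-\|h\|^2/2\big).
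\]
The factor $e^{\re\ip h\eta}$ shifts the mean of $\eta$ by $h/4$ and multiplies its total mass by $e^{\|h\|^2/8}$. With $w=\xi-3h/4$, it follows that
\begin{equation}\label{eq:tilt}
 a(\xi)=e^{\re\ip hw+3\|h\|^2/8}a_1(w),\qquad c+4\mu(\xi)-z_s=4\beta(w).
\end{equation}
Let $E$ be the set of all $w$ for which
\[
 \log\frac{a_2(w)}{a_1(w)^2}\leq8L,\qquad \log a_1(w)\geq-8L,\qquad \re\ip hw\geq-2R .
\]

We first show that $w\in E$ implies \eqref{eq:goodxi}. By \eqref{eq:tilt}, $a(\xi)\geq e^{-2R-8L}\geq1/\Lambda$. The probability density $q(\eta)=e^{\bar u(w+\eta)}/a_1(w)$ satisfies $\E_\eta[q\log q]\leq\log\E_\eta q^2\leq8L$. For every $y\in\T$, Jensen's inequality gives
\[
 \re\ip y{\beta(w)}\leq\E_\eta[q\log q]+\log\E_\eta e^{\re\ip y\eta}\leq8L+\|y\|^2/8 .
\]
Taking $y=4\beta(w)$, we obtain $\|\beta(w)\|\leq2\sqrt L$, as required.

Now let $w$ be a centred Gaussian of variance $1/2$, so that $w+\eta$ has variance $1$. By Jensen's inequality and Lemma~\ref{lem:truncation},
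\[
 \E\log a_2(w)\leq L+\log3,\qquad \E\log a_1(w)\geq\E\bar u\geq-1 .
\]
The nonnegative variable $\log(a_2/a_1^2)$ thus has mean at most $2L$. Also, $\E(\log a_1)^+\leq\log(1+\sqrt{3e^L})\leq L-1$, so $\E(\log a_1)^-\leq L$. Finally, $\re\ip hw$ has variance at most $R^2/4$. The three conditions defining $E$ therefore fail with probabilities at most $1/4$, $1/8$ and $1/16$, and $E$ has probability at least $1/2$. By \eqref{eq:shift}, $\Prob(\xi-3h/4\in E)\geq\frac14e^{-9R^2/4}$.
\end{proof}

\begin{lemma}\label{lem:score}
If \eqref{eq:hyp} holds and $\|c'-z_s\|\leq9\sqrt L$, then $\E F_{c'}\geq3\theta$.
\end{lemma}
\begin{proof}
Let $y=c'-z_s$. Jensen's inequality and Lemma~\ref{lem:truncation} give
\[
 \int\varphi_cg_{c'}=\E\exp\big(\bar u(\zeta)+\re\ip y\zeta-\|y\|^2/2\big)\geq e^{-1-81L/2}.
\]
Pointwise, $\varphi_{c'}g_{c'}\geq\min(\varphi_c,\Lambda g_{c'})g_{c'}\geq\varphi_cg_{c'}-\varphi_c^2/\Lambda$. By \eqref{eq:means}, we conclude that $\E F_{c'}\geq e^{-1-81L/2}-3e^L/\Lambda\geq3\theta$.
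\end{proof}

\subsection{Correctness of the test}

\begin{proposition}\label{prop:test}
Fix a nonsingular $A\in\T$ and $k>0$, and let $J$ be at least the number of scales for $k$. With probability at least $1-Je^{-L}$, Procedure~\ref{proc} has the following properties.
\begin{enumerate}
\item[(a)] If $k\leq\kappa$, it does not accept.
\item[(b)] If $k\geq(1+\tau)\kappa$, and $M_s(A)\leq e^{L-1}$ at all scales for $k$, it accepts.
\item[(c)] If $k\leq\kappa\leq(1+\tau)^2k$, and $M_s(A)\leq e^{L-1}$ at all scales for $k$, it computes the eigenvalues of $A^{-1}B$ for some $B$ with $\|B\|/\rho(B)\leq(1+\varepsilon/2)d(A)$.
\end{enumerate}
\end{proposition}
\begin{proof}
A round uses at most $7\Lambda^4$ sample means, whose summands have second moment at most $p\Lambda^4$. Conditionally on the past, Chebyshev's inequality shows that each mean is within $\Lambda^{-2}$ of its expectation, except with probability $\Lambda^{-5}$. We exclude the event, of probability at most $7J/\Lambda$, that some mean is less accurate than this. Below we exclude at most $J+2$ further events, each of probability at most $1/\Lambda$. The total is less than $Je^{-L}$.

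\emph{Proof of (a).} We show that, at the start of every round that is reached,
\begin{equation}\label{eq:invariant}
 \|u_s^+\|_4\leq8L\qquad\text{and}\qquad\|c-z_s\|\leq R\ \text{ for some }c\in\mathcal C .
\end{equation}
By Lemma~\ref{lem:spectral} and the independence of $\|B\|$ and $B/\|B\|$, the variable $\rho(B)^2/\|B\|^2$ has mean at least $\kappa^2/p$ and is at most $\kappa^2$. It is therefore at least $\kappa^2/(2p)$ with probability at least $1/(2p)$. If $\kappa>\sqrt{2p}\,k$, the procedure thus stops in Step~1, except with probability $1/\Lambda$. Otherwise, in the first round we have $\|z_s\|\leq1/p$ and
\[
 u_s(v)\leq\sqrt{2/p}\,(1/p+\|v\|)+\|v\|/p .
\]
Since $\E\|\zeta\|^4=p(p+1)$, this gives $\|u_s^+\|_4\leq5$, and \eqref{eq:invariant} holds.

Suppose that \eqref{eq:invariant} holds and that the procedure passes Step~2. By \eqref{eq:means}, condition \eqref{eq:hyp} holds. By Lemma~\ref{lem:candidate}, some copy of $\xi$ satisfies \eqref{eq:goodxi}, except with probability $\exp(-\Lambda^{3/4}/4)\leq1/\Lambda$. For this copy, $\|\mu(\xi)\|\leq R$, and the quotient in Step~3 differs from $\mu(\xi)$ by at most $2(1+R)/\Lambda$. The resulting candidate is within $9\sqrt L$ of $z_s$. By Lemma~\ref{lem:score}, it passes the threshold in Step~4.

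The procedure therefore does not accept in this round. By maximality, $\mathcal C'$ contains a point within $28\sqrt L=R/2$ of $z_s$. Its double is within $R$ of $z_{2s}$. Together with Lemma~\ref{lem:truncation}, this proves \eqref{eq:invariant} for the next round.

\emph{The size of the list.} We claim that, for any $k$, a round with $\int\varphi^2\leq e^L$ does not stop undecided in Step~2 or Step~4. For Step~2 this follows from \eqref{eq:means}. In Step~4, every $c'\in\mathcal C'$ satisfies $\int\varphi g_{c'}\geq\E F_{c'}\geq\theta$. If $H=|\mathcal C'|\geq1$, the Cauchy--Schwarz inequality and \eqref{eq:gram} give
\[
 H^2\theta^2\leq\Big(\int\varphi\sum_{c'\in\mathcal C'}g_{c'}\Big)^2\leq e^L\big(H+H^2e^{-90L}\big).
\]
Hence $1/H\geq e^{-85L}-e^{-90L}$, and $H<\Lambda$.

\emph{Proof of (b).} Step~1 does not stop the procedure, because $\rho(B)\leq\kappa\|B\|$. Write $t=sk$. Since $1-(1+\tau)^{-2}\geq\tau$, equation \eqref{eq:gram} gives $\int\varphi^2\leq e^{L-\tau t^2}$. By the claim, the procedure either accepts early or reaches Step~4 in a round with $\tau t^2>100L$. In that round, every candidate satisfies $\E F_{c'}\leq(\int\varphi^2)^{1/2}<\theta$. Thus $\mathcal C'$ is empty, and the procedure accepts.

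\emph{Proof of (c).} If the procedure stops in Step~1, it has found $B$ with $\|B\|/\rho(B)\leq1/k\leq(1+\tau)^2d(A)$, which suffices. Otherwise, note that $\int\varphi^2\leq e^{L-1+5\tau t^2}$. By (a) and the claim, the procedure reaches the round with $1/(20\tau)<t^2\leq1/(5\tau)$, and \eqref{eq:invariant} holds there.

By \eqref{eq:u}, $\E u_s^-\leq\E u_s^+\leq8L$. The set
\[
 E=\{v:u_s(v)\geq-32L,\ \|v\|\leq2\sqrt p\}
\]
therefore has Gaussian measure at least $1/2$. Let $c$ be the centre in \eqref{eq:invariant}. By \eqref{eq:shift}, each matrix $B=c+\zeta$ sampled in Step~2 lies in $z_s+E$ with probability at least $\Lambda^{-2}/4$. Except with probability $1/\Lambda$, one of them does. For this $B$, we have $\|B\|\leq t+2\sqrt p$ and $s\alpha(B)\geq t^2-2t\sqrt p-32L$. As $t^2>5000(p+L)/\varepsilon^2$,
\[
 \frac{\|B\|}{\rho(B)}\leq\frac1k\cdot\frac{1+2\sqrt p/t}{1-2\sqrt p/t-32L/t^2}
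 \leq(1+\tau)^2d(A)\,\frac{1+0.03\varepsilon}{1-0.04\varepsilon}\leq(1+\varepsilon/2)d(A). \qedhere
\]
\end{proof}

\subsection{The algorithm}

\begin{algorithm}[Global approach]\label{alg}
The input consists of an orthonormal basis of $\T$, a nonsingular $A\in\T$, and $\varepsilon,\delta\in(0,1/2]$. The parameter $L$ is given by \eqref{eq:L} below.
\begin{enumerate}
\item Set $k_-=\sqrt{\delta/5}$ and $k_+=\sqrt{5n/\delta}$.
\item While $k_+>(1+\tau)k_-$, run Procedure~\ref{proc} with $k=\sqrt{k_-k_+}$. If it accepts, set $k_+:=k$; otherwise set $k_-:=k$.
\item Run the procedure with $k=k_+/(1+\tau)^2$. Let $\Delta$ have the smallest norm among $-A$ and the matrices $-B/\lambda$, where $\lambda$ is a nonzero eigenvalue of a matrix $A^{-1}B$ examined in this run.
\item Run the procedure with $k=(1+\varepsilon)/\|\Delta\|$. Return $\Delta$, and declare it \emph{certified} if this last run accepts.
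\end{enumerate}
\end{algorithm}

Let $\Sigma$ be the set of all scales for thresholds in the interval
\begin{equation}\label{eq:range}
 \tfrac12\sqrt{\delta/5}\leq k\leq2\sqrt{5n/\delta}.
\end{equation}
This set does not depend on $A$. Since $p\leq n^2$, there is an absolute constant $C_0$ such that $J=\lceil C_0\log(nL/(\varepsilon\delta))\rceil$ bounds $|\Sigma|$, the number of runs, and the number of scales for any $k>0$. We put $K=n$ and take for $L$ the least integer such that
\begin{equation}\label{eq:L}
 L\geq4\qquad\text{and}\qquad e^L\geq15KJ^2/\delta .
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every complex linear structure $\T\subset\C^{n\times n}$ containing a nonsingular matrix and all $\varepsilon,\delta\in(0,1/2]$. Algorithm~\ref{alg} performs at most $(n\delta^{-1}\log(2/\varepsilon))^C$ operations and returns $\Delta\in\T$ such that $A+\Delta$ is singular. Moreover:
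\begin{enumerate}
\item[(i)] For every nonsingular $A\in\T$, the probability that $\Delta$ is certified although $\|\Delta\|>(1+\varepsilon)d(A)$ is at most $\delta$.
\item[(ii)] If $A\in\T$ is Gaussian, then with probability at least $1-\delta$, the perturbation $\Delta$ is certified and satisfies $\|\Delta\|\leq(1+\varepsilon)d(A)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The matrix $A+\Delta$ is singular by Lemma~\ref{lem:spectral}(a). The operations are counted in Section~\ref{sec:count}.

If $\|\Delta\|>(1+\varepsilon)d(A)$, then the last run has $k<\kappa$. By Proposition~\ref{prop:test}(a), it accepts with probability at most $Je^{-L}\leq\delta$. This proves (i).

For (ii), we exclude four events, each of probability at most $\delta/5$.
\begin{itemize}
\item The event $\kappa>\sqrt{5n/\delta}$, by Theorem~\ref{thm:local}.
\item The event $\kappa<\sqrt{\delta/5}$, by Theorem~\ref{thm:klartag} with $Y=0$.
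\item The event that $M_s(A)>e^{L-1}$ for some $s\in\Sigma$. By Corollary~\ref{cor:mass} and Markov's inequality, it has probability at most $JKe^{1-L}$.
\item The event that the conclusion of Proposition~\ref{prop:test} fails in some run. Conditioning on $A$ and on the earlier runs bounds its probability by $J^2e^{-L}$.
\end{itemize}
By parts (a) and (b) of the proposition, the bisection preserves the inequalities $\kappa\leq k_+$ and $k_-\leq(1+\tau)\kappa$. It therefore ends with $\kappa\leq k_+\leq(1+\tau)^2\kappa$. The next threshold lies in \eqref{eq:range}, and part (c) gives $\|\Delta\|\leq(1+\varepsilon/2)d(A)$. The last threshold then lies between $(1+\tau)\kappa$ and $(1+\varepsilon)\kappa$, and hence in \eqref{eq:range}. By part (b), the last run accepts.
\end{proof}

Polynomial dependence on the reciprocal of the failure probability is the usual notion of average-case tractability \cite{BT}. We do not claim a polynomial bound on the expected cost of decreasing $\delta$ until a certificate is obtained.

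\section{Asymptotic complexity}

\subsection{General structures}\label{sec:count}

For $1\leq K\leq n$, the choice \eqref{eq:L} gives $e^L=O\big(K\delta^{-1}\log^2(n/(\varepsilon\delta))\big)$. There are at most $J$ runs, and each solves at most $N+7J\Lambda^4N$ eigenvalue problems. Since $\Lambda=e^{3136L}$, the total number of eigenvalue problems is at most
\begin{equation}\label{eq:count}
 16J^2p\Lambda^{17}\leq p\,\Big(\frac K\delta\log\frac n{\varepsilon\delta}\Big)^{C_1}
\end{equation}
for an absolute constant $C_1$. Forming each matrix $A^{-1}B$ takes $O(n^4)$ operations, and the selection in Step~4 takes $O(p\Lambda^8)$ operations per round. With $K=n$, this completes the proof of Theorem~\ref{thm:main}. We have not optimized the constants, and the exponent obtained is larger than $5\cdot10^4$.

\subsection{Toeplitz, Hankel and sparse structures}

The factor $K$ can be reduced when $\T$ has an orthonormal basis of rank-one matrices. This holds for every sparsity pattern with the Frobenius norm. It also holds for Toeplitz matrices with the Euclidean norm of their $2n-1$ parameters: a suitable basis consists of the matrices $(2n-1)^{-1/2}(\omega^{i-j})_{i,j}$ with $\omega^{2n-1}=1$. Reversing the columns gives the Hankel case.

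\begin{proposition}\label{prop:rankone}
If $\T$ has an orthonormal basis of rank-one matrices and $A\in\T$ is Gaussian, then $\E\, d(A)\leq\sqrt{p(1+\log p)}/n$.
\end{proposition}

The proof is in Appendix~\ref{app:rankone}. For Toeplitz matrices in the parameter norm, this bound and Theorem~\ref{thm:local} determine $\E\, d(A)$ as $n^{-1/2}$ up to a factor $O(\sqrt{\log n})$.

\begin{corollary}\label{cor:toeplitz}
If $\T$ has an orthonormal basis of rank-one matrices, then $L$ can be chosen so that conclusions (i) and (ii) of Theorem~\ref{thm:main} hold and the algorithm solves at most
\[
 p\,\Big(\frac p{n\delta}\log\frac n\varepsilon\Big)^{C_2}
\]
eigenvalue problems, where $C_2$ is an absolute constant.
\end{corollary}
\begin{proof}
Let $r=5\sqrt{p(1+\log p)}/(n\delta)$, and use $K=\min\{n,16(1+nr^2)\}$ in \eqref{eq:L}. In the proof of Theorem~\ref{thm:main}, exclude also the event $d(A)>r$. By Proposition~\ref{prop:rankone}, it has probability at most $\delta/5$. By Corollary~\ref{cor:mass}, $\E[M_s(A)\mathbf 1_{d(A)\leq r}]\leq K$, so the rest of that proof is unchanged. Since $\T$ contains a nonsingular matrix, $p\geq n$, and the bound follows from \eqref{eq:count}.
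\end{proof}

\subsection{Worst-case inputs and real structures}

Theorem~\ref{thm:main}(ii) assumes that $A$ is random and that the field is $\C$. The problem is hard if either assumption is dropped. For the first, a routine use of the Motzkin--Straus theorem suffices.

\begin{example}
Let $G$ be a graph on $n$ vertices with clique number $\omega$. Let $\T$ be spanned by $I$ and the matrices $e_ie_j^T$ with $i,j$ adjacent, and use the Frobenius norm and $A=I$. By \cite{MS}, every unit vector $x\in\C^n$ satisfies
\[
 \|\operatorname{Proj}_\T(xx^*)\|_F^2=\frac1n+\sum_{(i,j)\text{ adjacent}}|x_i|^2|x_j|^2\leq\frac1n+1-\frac1\omega=:\gamma .
\]
Every eigenvalue of $B\in\T$ has the form $x^*Bx$, so $\rho(B)\leq\sqrt\gamma\,\|B\|_F$. Equality holds for $B=\operatorname{Proj}_\T(xx^*)$, where $x$ is the normalized indicator vector of a largest clique. By Lemma~\ref{lem:spectral}, $d(I)=\gamma^{-1/2}$. It is therefore NP-hard to approximate $d(A)$ to inverse polynomial relative accuracy for all inputs.
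\end{example}

For a real structure, we define $d(A)$ using real perturbations and the Frobenius norm.

\begin{proposition}\label{prop:real}
From positive integers $a_1,\dots,a_m$, one can construct in polynomial time a rational basis of a real structure $\T$ and a position $(i,j)$ with the following property. For a standard real Gaussian $A\in\T$, with probability at least $0.97$, we have $A_{ij}\neq0$ and
\begin{itemize}
\item $d(A)\leq|A_{ij}|/500$ if $\pm a_1\pm\dots\pm a_m=0$ for some choice of signs;
\item $d(A)\geq|A_{ij}|$ otherwise.
\end{itemize}
In particular, approximating $d(A)$ within a factor $2$, with probability $3/4$ over a Gaussian element of a given real structure, is NP-hard under randomized reductions.
\end{proposition}

The proof is in Appendix~\ref{app:real}.

\section{Conclusion and future work}

We showed that the complex structured distance to singularity of a Gaussian matrix can be computed, with a probabilistic certificate of global optimality, at polynomial cost for every linear structure. The main tool was a comparison with the scalar problem that holds uniformly over all scales. We also showed that the complex Gaussian problem has at most $n$ local minimizers on average, while the real problem is hard on average for general structures.

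The algorithm is far from practical, and we have not analysed rounding errors. Theorem~\ref{thm:local} suggests asking whether a fast local method, such as the singular space method of \cite{Nyman}, reaches the global minimum after polynomially many random restarts. Proposition~\ref{prop:real} does not rule out a positive result for particular real structures, and the real Toeplitz and sparse ensembles of \cite{Nyman} remain open. Gaussian inputs with a nonzero mean and rectangular matrices are also not covered here.

\appendix

\section{Proof of Proposition~\ref{prop:rankone}}\label{app:rankone}

Write $A=\sum_jz_jB^{(j)}$ in the rank-one basis, and let $f(z)=\det A$ and $q_j=f^{-1}\partial f/\partial z_j$. Euler's identity gives $\sum_jz_jq_j=n$.

The polynomial $f$ is affine in each $z_j$. For almost every choice of the other coordinates, $q_j$ is therefore either zero or of the form $1/(z_j-c_j)$. In the latter case, $d(A)\leq|z_j-c_j|$. As a function of $z_j$, the product $d(A)q_j$ is thus bounded, locally Lipschitz away from $c_j$, and has a locally integrable gradient. Gaussian integration by parts applies and gives
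\[
 \E[z_jq_j\,d(A)]=\E\Big[q_j\frac{\partial d}{\partial\bar z_j}\Big].
\]
Since $d$ is $1$-Lipschitz, $\sum_j|\partial d/\partial\bar z_j|^2\leq1/4$ almost everywhere. Summing over $j$, we obtain $n\,\E\, d(A)\leq\frac12\E\|q\|$, where $q=(q_1,\dots,q_p)$.

The density of $z_j$ is at most $1/\pi$, so $\Prob(|q_j|>x)\leq x^{-2}$. Consequently,
\[
 \E\min(|q_j|,\sqrt p)^2\leq1+\log p,\qquad \E(|q_j|-\sqrt p)^+\leq p^{-1/2}.
\]
It follows that $\E\|q\|\leq\sqrt{p(1+\log p)}+\sqrt p\leq2\sqrt{p(1+\log p)}$, which proves the proposition. \qed

\section{Proof of Proposition~\ref{prop:real}}\label{app:real}

Let $D=1000(m+1)$. Let $q$ be the interpolating polynomial with $q(l/D)=(-1)^l$ for all integers $|l|\leq D^2$. Its degree and the bit length of its coefficients are polynomial in $m$. Put
\[
 P(y)=\sum_{i=1}^m\big(q(y_i)^2-1\big)^2+\Big(\sum_{i=1}^ma_iq(y_i)\Big)^2 .
\]
If no signed sum of the $a_i$ vanishes, then $P$ has no real zero. If one does, then every $y\in[-D,D]^m$ is within $\sqrt m/D$ of a zero of $P$: move each coordinate to an adjacent grid point of the required parity.

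By \cite{Valiant}, an arithmetic formula can be converted in polynomial time into the determinant of a matrix whose entries are variables or constants. We thus obtain rational matrices $C_0,\dots,C_m$ with $P(y)=\det(C_0+\sum_{i\geq1}y_iC_i)$. For $x=(x_0,\dots,x_m)\in\R^{m+1}$, define
\[
 B(x)=\Big(\sum_{i=0}^mx_iC_i\Big)\oplus
 \begin{bmatrix}x_0I&H\operatorname{diag}(x)\\0&x_0I\end{bmatrix},
\]
where $H$ is the least positive integer with $H^2\geq\sum_i\|C_i\|_F^2+2(m+1)$. Let $\T=\{B(x):x\in\R^{m+1}\}$, and let $(i,j)$ be the position of the entry $Hx_0$. Then $H\|x\|\leq\|B(x)\|_F\leq2H\|x\|$. Moreover, $B(x)$ is singular if and only if $x_0=0$ or $P(y)=0$ at $y=(x_1,\dots,x_m)/x_0$.

If $A=B(x)$ is a standard real Gaussian element of $\T$, then $Hx$ is a centred Gaussian vector with covariance between $I/4$ and $I$. With probability at least $0.97$, we have $H|x_0|\geq0.01$ and $H\|x\|\leq10\sqrt{m+1}$. On this event, $y\in[-D,D]^m$. If a signed sum vanishes, then
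\[
 d(A)\leq2H|x_0|\sqrt m/D\leq H|x_0|/500 .
\]
If none does, every singular element of $\T$ has first coordinate zero, and so $d(A)\geq H|x_0|$. Deciding whether a signed sum vanishes is the NP-complete problem \textsc{Partition}, which gives the last assertion. \qed

\end{document}
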